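\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{The exact range of existence for mean field games with power-law congestion on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games on finite graphs in which jumping from node $i$ to node $j$ at rate $\lambda$ costs an amount of order $\mu_i^a\mu_j^b\lambda^q$ per unit of time, where $\mu$ is the distribution of the players, $q>1$ and $a,b\ge0$. Payoffs are continuous and the initial distribution is positive. Gu\'eant's existence theorem covers these costs only for $a=b=0$. We determine how far it extends. Classical solutions exist for all games if and only if $a=0$. Equilibria, understood as limits of the distributions generated by almost optimal controls, exist for all games if and only if $a\le q$ or $b=0$. In that range there is a H\"older continuous equilibrium, without any monotonicity assumption. For all other exponents we construct a game on six nodes, with polynomial payoffs that are monotone (not strictly) in the sense of Lasry and Lions, which has no equilibrium, continuous or not.
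\end{abstract}

\section*{Introduction}

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria among a continuum of identical players. One speaks of congestion when motion is more expensive where the population is dense. The basic model, from Lions' lectures \cite{Lions}, has the Hamiltonian $|p|^\gamma/m^\alpha$. It is singular, since motion through an empty region is free. Earlier work on existence falls into two groups.

The first group deals with continuous state spaces. Gomes and Voskanyan \cite{GV} obtained solutions for short horizons. Achdou and Porretta \cite{AP} constructed weak solutions of second order problems for any horizon, with exponents inside the range $\alpha\le4(\gamma-1)/\gamma$ of Lions' uniqueness argument. For stationary first order problems, Evangelista et al.\ \cite{EFGNV} gave examples with empty regions and without classical solutions, and found a variational formulation for $1<\alpha\le\gamma$.

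The second group deals with finite state spaces. Gomes, Mohr and Souza \cite{GMS} studied the continuous time model, and general existence results with compact action sets are in \cite{CF,DGG}. More recently, Gangbo et al.\ \cite{GMWZ} obtained classical solutions for games on graphs with an individual noise, in which the distribution stays positive, and Cecchin et al.\ \cite{CDF} proved uniqueness for a class of non-separable Hamiltonians.

The closest work is that of Gu\'eant \cite{Gu}. His costs may depend on the distribution in any continuous way, for instance through the masses at both ends of an edge. They must however be strictly convex in the jump rates, and superlinear uniformly in the distribution. This excludes the discrete version of the basic model, and its natural extension with cost $\mu_i^a\mu_j^b\lambda^q/q$ on the edge from $i$ to $j$.

We find the exponents for which his theorem extends to such costs. Payoffs are continuous and the initial distribution is positive throughout. There are three regimes.
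\begin{itemize}
\item If $a=0$, every game has a classical solution.
\item If $a>0$, and $a\le q$ or $b=0$, nodes may empty in finite time, so that bounded optimal controls need not exist. We therefore replace the optimal control in the definition of an equilibrium by a maximizing sequence. Every game then has a H\"older continuous equilibrium.
\item If $a>q$ and $b>0$, there is a game on six nodes, with polynomial and non-strictly monotone payoffs, that has no equilibrium in this wider sense, even among discontinuous trajectories.
\end{itemize}
Thus the costs $\mu_i^2\mu_j^{100}\lambda^2$ and $\mu_i^{100}\lambda^2$ always admit equilibria, while $\mu_i^3\mu_j\lambda^2$ does not. In particular, it is not enough to impose the hypotheses of \cite{Gu} locally in the interior of the simplex. In Hamiltonian terms, $\gamma=q/(q-1)$ and $\alpha=a/(q-1)$, and the condition $a\le q$ reads $\alpha\le\gamma$.

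The threshold has a heuristic explanation. Players who dislike a node of mass $\mu$ leave it at a rate of order $\mu^{-a/q}$, so the outflow is of order $\mu^{1-a/q}$. For $a>q$ an almost empty node has unlimited capacity, and for $b>0$ it is also free to enter. The node before it can then be emptied at once, which makes the value of a third node discontinuous in the data. In the opposite range, we start from the bound obtained by integrating the Hamilton--Jacobi equations, which is also used in \cite{AP}. The main step is to show that the limit of regularized equilibria can be approached by bounded controls at no extra cost. In the language of the calculus of variations, there is no Lavrentiev gap.

Section 1 presents the games and derives optimality conditions. Section 2 contains the existence results and Section 3 the counterexample.

\section{Mean field games with singular congestion}

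\subsection{Notations}

Let $\mathcal G$ be a directed graph without loops on the nodes $1,\dots,N$. Let $\cV(i)$ be the set of out-neighbours of $i$ and $\cP_N$ the simplex of probability vectors. Sums over $ij$ run over the edges, and $|\cdot|$ is the $\ell^1$ norm. We fix $q>1$ and $a,b\ge0$, and put $\gamma=q/(q-1)$. A \emph{game} consists of a graph, a horizon $T>0$, and:
\begin{itemize}
\item an initial distribution $m^0\in\cP_N$ with positive components;
\item continuous running and terminal payoffs $f(i,\cdot),g(i,\cdot):\cP_N\to\mathbb R$;
\item continuous weights $\omega_{ij}:\cP_N\to(0,\infty)$, which define the costs (with $0^0=1$)
\[
\mathcal L(i,\lambda,\mu)=\frac1q\sum_{j\in\cV(i)}c_{ij}(\mu)\lambda_{ij}^q,
\qquad c_{ij}(\mu)=\omega_{ij}(\mu)\,\mu_i^a\mu_j^b .
\]
\end{itemize}

As in \cite{Gu}, the set $\cA$ of admissible controls consists of the families of bounded measurable rates $\lambda_{ij}:[0,T]\to\mathbb R_+$. We write $\rho^\lambda(t)$ for the law at time $t$ of the Markov chain with these rates and initial law $m^0$. For a Borel trajectory $m:[0,T]\to\cP_N$, set
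\[
J_m(i,t,\lambda)=\mathbb E\Big[\int_t^T\big(f(\xi_s,m(s))-\mathcal L(\xi_s,\lambda(s),m(s))\big)ds+g(\xi_T,m(T))\Big],
\]
where the chain $\xi$ has rates $\lambda$ and $\xi_t=i$. The value function and the average payoff are
\[
u_i(t)=\sup_{\lambda\in\cA}J_m(i,t,\lambda),\qquad J_m(\lambda)=\sum_i m_i^0J_m(i,0,\lambda).
\]
We put $p_{ij}=u_j-u_i$. Costs are nonnegative and staying is free, so $|u_i|\le U:=\|g\|_\infty+T\|f\|_\infty$.

\subsection{Equations and equilibria}

For these costs, the mean field game equations of \cite{Gu} are
\begin{equation}\label{mfg}
\begin{aligned}
&\dot u_i+\sum_{j\in\cV(i)}\frac{(p_{ij}^+)^\gamma}{\gamma\,c_{ij}(m)^{\gamma-1}}+f(i,m)=0,
&&u_i(T)=g(i,m(T)),\\
&\dot m_i=\sum_{j:\,i\in\cV(j)}m_j\lambda_{ji}-\sum_{j\in\cV(i)}m_i\lambda_{ij},\quad
\lambda_{ij}=\Big(\frac{p_{ij}^+}{c_{ij}(m)}\Big)^{\gamma-1},
&&m(0)=m^0 .
\end{aligned}
\end{equation}
A \emph{classical solution} is a $C^1$ solution with all $m_i$ positive on $[0,T]$.

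\begin{Definition}[Equilibrium]\label{def}
A Borel map $m:[0,T]\to\cP_N$ is an equilibrium if there are controls $\lambda^n\in\cA$ such that $J_m(i,0,\lambda^n)\to u_i(0)$ for every $i$, and $\rho^{\lambda^n}(t)\to m(t)$ for almost every $t$ and for $t=T$.
\end{Definition}

The equilibria of \cite[Definition 1]{Gu} correspond to constant sequences. They include classical solutions. Proposition \ref{classical} will show that constant sequences do not suffice for any $a>0$.

For $\eps>0$, let $c^\eps_{ij}=\max(c_{ij},\eps)$, and let $J^\eps_m$ be the corresponding payoff. Fix a Borel trajectory $m$. By the usual verification argument, the value function $\tilde u^\eps$ of $J_m^\eps$ is the Lipschitz solution of the first line of \eqref{mfg} with $c^\eps$ in place of $c$. Moreover, the associated bounded control is optimal from every node. Since $J_m^\eps\uparrow J_m$ for each admissible control as $\eps\downarrow0$, we get
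\begin{equation}\label{sup}
\tilde u^\eps\uparrow u\ \text{ pointwise},\qquad \sup_{\lambda\in\cA}J_m(\lambda)=m^0\cdot u(0).
\end{equation}
As $m^0$ is positive, the first condition in Definition \ref{def} is equivalent to $J_m(\lambda^n)\to\sup_\cA J_m$.

\subsection{Optimality conditions}

Along a trajectory $m$ we abbreviate $f_i=f(i,m(t))$ and $c_{ij}=c_{ij}(m(t))$. We set $H_{ij}=0$ if $p_{ij}\le0$, and $H_{ij}=p_{ij}^\gamma c_{ij}^{1-\gamma}/\gamma\in(0,\infty]$ otherwise.

\begin{Lemma}[Optimality conditions]\label{opt}
Let $m$ be an equilibrium with controls $\lambda^n$, and let $\rho^n=\rho^{\lambda^n}$.
\begin{enumerate}
\item[(i)] Each $H_{ij}$ is integrable, so $p_{ij}\le0$ a.e.\ on $\{c_{ij}=0\}$. There are finite nonnegative measures $\sigma_i$ on $(0,T]$ such that, for $s<t$,
\[
u_i(s)-u_i(t)=\int_s^t\Big(f_i+\sum_{j\in\cV(i)}H_{ij}\Big)+\sigma_i((s,t]).
\]
\item[(ii)] We have $\int\rho_i^n\,d\sigma_i\to0$, and $\rho_i^n(t)\big(u_i(t)-J_m(i,t,\lambda^n)\big)\to0$ for every $t$.
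\item[(iii)] If $\sup_{[s,t]}p_{ij}<0$, then $\int_s^t\rho_i^n\lambda_{ij}^n\to0$.
\item[(iv)] If $c_{ij}^{1-\gamma}\in L^1(s,t)$ for all $j\in\cV(i)$, then $\sigma_i((s,t])=0$ and $\rho_i^n\lambda_{ij}^n\to m_i(p_{ij}^+/c_{ij})^{\gamma-1}$ in $L^1(s,t)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Integrate the equation for $\tilde u_i^\eps$ over $[s,t]$ and apply Fatou's lemma. This shows that $H_{ij}$ is integrable and that $u_i(t)+\int_0^t(f_i+\sum_jH_{ij})$ is nonincreasing. This function is lower semicontinuous by \eqref{sup}, hence right-continuous, and (i) follows. Under the hypothesis of (iv), dominated convergence replaces Fatou's lemma and gives $\sigma_i((s,t])=0$.

Let $D_{ij}^n=H_{ij}+c_{ij}(\lambda_{ij}^n)^q/q-\lambda_{ij}^np_{ij}$, which is nonnegative by Young's inequality. Since $\rho^n$ is Lipschitz, integration by parts in $\rho^n\cdot u$ gives
\[
\sum_i\rho_i^n(t)\big(u_i(t)-J_m(i,t,\lambda^n)\big)
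=\sum_i\int_{(t,T]}\rho_i^n\,d\sigma_i+\sum_{ij}\int_t^T\rho_i^nD_{ij}^n .
\]
All terms are nonnegative, and the left side tends to $0$ for $t=0$. This proves (ii) and shows that $\int_0^T\rho_i^nD_{ij}^n\to0$. Since $D_{ij}^n\ge-\lambda_{ij}^np_{ij}$, we also get (iii).

Finally, the function $D(y,p)=(p^+)^\gamma/\gamma+y^q/q-yp$ is continuous, convex in $y\ge0$, and zero only at $y=(p^+)^{\gamma-1}$. By compactness and convexity, for each $\theta>0$ there is $C_\theta$ such that $|y-(p^+)^{\gamma-1}|\le\theta+C_\theta D(y,p)$ for $y\ge0$ and $|p|\le2U$. With $y=c_{ij}^{\gamma-1}\lambda_{ij}^n$ this reads
\[
\big|\lambda_{ij}^n-(p_{ij}^+/c_{ij})^{\gamma-1}\big|\le\theta\,c_{ij}^{1-\gamma}+C_\theta D_{ij}^n .
\]
Multiply by $\rho_i^n$, integrate, and let $n\to\infty$ and then $\theta\to0$. Since $\rho_i^n\to m_i$ a.e., this proves (iv).
\end{proof}

\section{Existence result}

We use Gu\'eant's theorem \cite[Theorem 1 and Remark 2]{Gu}. It states that the mean field game equations have a $C^1$ solution if $f$ and $g$ are continuous and $\mathcal L$ is continuous, nonnegative, strictly convex in $\lambda$, and superlinear in $\lambda$ uniformly in $\mu$. It gives a solution $(u^\eps,m^\eps)$ of \eqref{mfg} with $c^\eps$ in place of $c$. The corresponding control $\lambda^\eps$ maximizes $J^\eps_{m^\eps}$, and $|u_i^\eps|\le U$. In this section, $C$ denotes constants that depend only on the game and the exponents.

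We first settle the case of classical solutions.

\begin{Proposition}[Classical solutions]\label{classical}
If $a=0$, every game has a classical solution. If $a>0$, there is a game on two nodes in which no equilibrium is generated by a single admissible control. That game has no classical solution.
\end{Proposition}

\begin{proof}
Let $a=0$, and let $S_k(t)$ be the sum of the $k$ smallest components of $m^\eps(t)$. Every node outside a set realizing $S_k$ has mass at least $S_{k+1}/N$. The rates towards such nodes are thus at most $CS_{k+1}^{-b(\gamma-1)}$, and
\[
\dot S_k\ge-CS_{k+1}^{-b(\gamma-1)}S_k\quad\text{a.e.}
\]
Since $S_N=1$, downward induction bounds $S_1$ from below by a positive constant independent of $\eps$. Hence $c^\eps(m^\eps)=c(m^\eps)$ for small $\eps$.

Let $a>0$. Take the single edge $1\to2$, with $\omega_{12}=1$, $f=(-1,0)$, $g=0$ and $T>2(q+a)/a$. Suppose that $\lambda\in\cA$ is optimal against $m=\rho^\lambda$. Then $m_1$ is positive and nonincreasing. Using the constant rate $m_1(t)^{-a/q}$ from time $t$ on shows that $u_1(t)\ge-2m_1(t)^{a/q}$. By Lemma \ref{opt}(ii),
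\[
Y(t):=\int_t^Tm_1\le-m_1(t)J_m(1,t,\lambda)=-m_1(t)u_1(t)\le2m_1(t)^{1+a/q}.
\]
So $(Y/2)^{a/(q+a)}$ is at most $1$ at time $0$ and has derivative at most $-a/(2(q+a))$ on $[0,T)$. This contradicts the choice of $T$.
\end{proof}

Now let $a>0$. There are two cases to consider, and in each we fix an exponent $r>0$ and a sign:
\[
\text{(I)}\quad a\le q,\ b>0:\quad r=b,\ \pm=+;\qquad\qquad
\text{(II)}\quad b=0:\quad r=a,\ \pm=-.
\]
Put $w_{ij}^\eps=m_i^\eps\lambda_{ij}^\eps$ and $e^\eps=\sum_{ij}c_{ij}^\eps(m^\eps)(\lambda_{ij}^\eps)^q$. The Hamiltonian terms in \eqref{mfg} add up to $e^\eps/\gamma$, so integrating the equations for $u^\eps$ gives
\begin{equation}\label{energy}
\int_0^Te^\eps\le C.
\end{equation}
Since $m_i^\eps\le1$, we also have
\begin{equation}\label{flux}
(m_j^\eps)^b(w_{ij}^\eps)^q\le Ce^\eps\ \text{ in case (I)},\qquad
(m_i^\eps)^a(w_{ij}^\eps)^q\le Ce^\eps\ \text{ in case (II)}.
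\end{equation}
This is where $a\le q$ is used. We control how fast nodes fill in case (I), and how fast they empty in case (II). Because mass is conserved, either bound is enough.

\begin{Lemma}[Compactness]\label{compact}
In cases (I) and (II), along a sequence $\eps\to0$, $m^\eps$ converges uniformly to a H\"older continuous map $m$. Divide $[0,T]$ into intervals $I$ of equal length $\tau$, and let $o_I=\max_{s,t\in I}|m(t)-m(s)|$. Then
\begin{equation}\label{osc}
\tau^{1-q}\sum_Io_I^{\,q+r}\longrightarrow0\qquad(\tau\to0).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\psi(y)=y^{1+r/q}$. By \eqref{flux}, $\pm\frac d{dt}\psi(m_i^\eps)\le C(e^\eps)^{1/q}$, and the right side is bounded in $L^q$. For $y,y'\ge0$ and $\mu,\mu'\in\cP_N$ we have
\[
|y'-y|^{1+r/q}\le|\psi(y')-\psi(y)|,\qquad|\mu'-\mu|=2\sum_i\big(\pm(\mu_i'-\mu_i)\big)^+ .
\]
Hence $|m^\eps(t)-m^\eps(s)|^{1+r/q}\le C|t-s|^{1/\gamma}$, and Ascoli's theorem provides $m$.

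We may assume that $C(e^\eps)^{1/q}$ converges weakly in $L^q$ to some $\phi$. Then $\pm\psi(m_i(t))-\int_0^t\phi$ is nonincreasing. So $\psi(m_i)$ is differentiable a.e., the function $\phi_i=(\pm\frac d{dt}\psi(m_i))^+\le\phi$ is in $L^q$, and
\[
\pm\big(\psi(m_i(t))-\psi(m_i(s))\big)\le\int_s^t\phi_i\qquad(s<t).
\]
Moreover $\phi_i=0$ a.e.\ on $\{m_i=0\}$, where $\psi(m_i)$ is minimal.

Let $d_{i,I}$ be the maximum of $\pm(m_i(t)-m_i(s))$ over $s\le t$ in $I$, so that $o_I\le2\sum_id_{i,I}$. Fix $\theta>0$ and take $\tau$ so small that all $o_I\le\theta$. If $m_i\le2\theta$ on $I$, we use
\[
d_{i,I}^{\,q+r}\le\Big(\int_I\phi_i\Big)^q\le\tau^{q-1}\int_I\phi_i^q .
\]
Otherwise $m_i\ge\theta$ on $I$. Then $d_{i,I}\le\theta^{-r/q}\int_I\phi_i$, and so $d_{i,I}^{\,q+r}\le(o_I/\theta)^r\tau^{q-1}\int_I\phi_i^q$. Since $\max_Io_I\to0$, the upper limit in \eqref{osc} is at most $C\sum_i\int_{\{m_i\le2\theta\}}\phi_i^q$. This tends to $0$ with $\theta$.
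\end{proof}

\begin{Theorem}[Existence]\label{exist}
Assume that $a\le q$ or $b=0$. Then every game as in Section 1.1 has a H\"older continuous equilibrium $m$, for which the convergence $\rho^{\lambda^n}\to m$ is uniform. On each interval where all $m_i$ are positive, $(u,m)$ is $C^1$ and satisfies the differential equations in \eqref{mfg}.
\end{Theorem}

\begin{proof}
By Proposition \ref{classical} we may assume $a>0$. Take $m$ from Lemma \ref{compact}. Along a subsequence, the total costs
\[
E^\eps=\frac1q\sum_{ij}\int_0^Tm_i^\eps\,c_{ij}^\eps(m^\eps)(\lambda_{ij}^\eps)^q
\]
converge to some $E$. For each $\lambda\in\cA$ we have $J^\eps_{m^\eps}(\lambda^\eps)\ge J^\eps_{m^\eps}(\lambda)\to J_m(\lambda)$. Therefore
\[
\int_0^T\sum_im_if_i+\sum_im_i(T)g(i,m(T))-E\ \ge\ \sup_\cA J_m .
\]
It is thus enough to find admissible controls whose laws tend uniformly to $m$ and whose total costs \emph{against $m$} have upper limit at most $E$. We cannot simply take $\lambda^\eps$, since $c(m)$ may be much larger than $c^\eps(m^\eps)$ near empty nodes.

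\medskip
\emph{Construction of the controls.} Fix $\delta\in(0,1)$ and a partition as in Lemma \ref{compact}. For $I=[s,t]$, the numbers $\int_Iw_{ij}^\eps$ form a flow on $\mathcal G$ that carries $m^\eps(s)$ to $m^\eps(t)$. Subtract flows around directed cycles until no cycle is left. The remaining flow is a sum of paths from nodes that lose mass to nodes that gain mass, so it is at most $|m^\eps(t)-m^\eps(s)|$ on each edge. Along a further subsequence, these flows converge for every $I$. The limit $W^I$ carries $m(s)$ to $m(t)$, and by H\"older's inequality
\begin{equation}\label{W}
W_{ij}^I\le o_I,\qquad\tau^{1-q}(W_{ij}^I)^q\le\liminf_\eps\int_I(w_{ij}^\eps)^q .
\end{equation}

Let $\bar m$ be the piecewise affine interpolant of $m$ on the partition, and put
\[
\rho=(1-\delta)\bar m+\delta m^0,\qquad
\lambda_{ij}=\frac{(1-\delta)W_{ij}^I}{\tau\rho_i}\quad\text{on }I .
\]
Since $m^0$ is positive, $\lambda$ is admissible, and $\rho^\lambda=\rho$. Let $\delta'=\frac\delta2\min_im_i^0$ and take $\tau$ so small that all $o_I\le\delta'$. On $I$ we then have $\rho_i/(1-\delta)\ge M_{i,I}:=\max_Im_i+\delta'$. So the cost paid against $m$ on the edge $ij$ during $I$ is at most
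\[
K_{ij}^I=\frac1q\Big(\max_Ic_{ij}\Big)M_{i,I}^{1-q}\,\tau^{1-q}(W_{ij}^I)^q .
\]

\emph{Estimate of the cost.} Call a node $i$ \emph{steady} on $I$ if $\max_Im_i<(1+\delta)\min_Im_i$. If $i$ is not steady, then $\max_Im_i\le2o_I/\delta$. Each pair $(I,ij)$ is of one of three types.
\begin{enumerate}
\item \emph{The node $i$ is steady, and in case (I) so is $j$.} For small $\tau$, uniform continuity of $\omega_{ij}$ gives $0<\max_Ic_{ij}\le(1+\delta)^{a+b+1}\min_Ic_{ij}$. For small $\eps$ we have $(w_{ij}^\eps)^q\le M_{i,I}^{q-1}m_i^\eps(\lambda_{ij}^\eps)^q$ on $I$. Since $c^\eps(m^\eps)\to c(m)$ uniformly, \eqref{W} yields
\[
K_{ij}^I\le(1+\delta)^{a+b+1}\liminf_\eps\frac1q\int_Im_i^\eps\,c_{ij}^\eps(m^\eps)(\lambda_{ij}^\eps)^q .
\]
These terms add up to at most $(1+\delta)^{a+b+1}E$.
\item \emph{In case (I), $j$ is not steady; in case (II), $i$ is not steady.} Then $\max_Ic_{ij}\le C_\delta o_I^{\,r}$, and the first bound in \eqref{W} gives $K_{ij}^I\le C_\delta\tau^{1-q}o_I^{\,q+r}$. By \eqref{osc}, the sum of these terms tends to $0$ with $\tau$.
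\item \emph{In case (I), $j$ is steady and $i$ is not.} Then $\max_Ic_{ij}\le C_\delta o_I^{\,a}\min_Im_j^b$. By \eqref{W} and \eqref{flux}, $K_{ij}^I\le C_\delta o_I^{\,a}\liminf_\eps\int_Ie^\eps$. By \eqref{energy}, the sum of these terms is at most $C_\delta\max_Io_I^{\,a}$, which tends to $0$ with $\tau$.
\end{enumerate}
Letting $\tau\to0$ and then $\delta\to0$ gives the required controls. The last assertion follows from Lemma \ref{opt}(i) and (iv).
\end{proof}

\section{Non-existence}

From now on $a>q$ and $b>0$. We take $T=1$, $\omega_{ij}=1$, and
\[
1\to2\to3\to4,\qquad5\to6,\qquad
m^0=\big(\kappa,\kappa,\kappa,\tfrac12-3\kappa,\tfrac14,\tfrac14\big).
\]
With $x=\mu_1-\kappa/2$ and $z=\mu_6-\frac14-\zeta$, the nonzero payoffs are
\begin{equation}\label{game}
\begin{gathered}
f(2,\mu)=-\eta z^k,\qquad f(3,\mu)=-1,\qquad
f(6,\mu)=\eta\big(k\mu_2z^{k-1}+k^2(2-z)\big),\\
g(1,\mu)=-x,\qquad g(6,\mu)=x-z .
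\end{gathered}
\end{equation}

The edge $5\to6$ is a clock, which runs faster when more players end the game at node $1$. If $z$ becomes positive before time $1$, however late, node $2$ is emptied through node $3$. Leaving node $1$ is then free, and so many players leave that the clock is too slow. If $z$ does not become positive, node $2$ stays occupied, fewer players leave node $1$, and the clock is too fast. The payoff $f(6,\cdot)$ is only there to make $f$ monotone.

To fix the parameters, put
\[
\nu=q/a\in(0,1),\qquad\alpha=a(\gamma-1)>1,\qquad A=4^{b/a},\qquad L=8^{(a+b)(\gamma-1)} .
\]
Let $k\ge3$ be an odd integer with $k(1-\nu)\ge1$. Choose positive numbers $\kappa,x_0,\zeta,\eta$, in this order, such that
\begin{align}
&\kappa\le\tfrac1{12},\qquad12b\kappa\le a,\qquad3\kappa\,(a/A+A^{\alpha-1})\le\tfrac14,\label{kappa}\\
&x_0\le\kappa/4,\qquad\big(2x_0(4/\kappa)^{a+b}\big)^{\gamma-1}<\tfrac14,\label{x0}\\
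&\zeta\le\tfrac1{16},\qquad\zeta<\tfrac18(e^{-L}x_0)^{\gamma-1},\label{zeta}\\
&\eta\le x_0,\qquad\eta L^k\le1,\qquad4k^2\eta\le\tfrac1{48},\qquad L(4k^2\eta)^{\gamma-1}<\zeta.\label{eta}
\end{align}
On $\cP_6$ we have $|z|\le1$, so $|f(2,\mu)|\le\eta$ and $0<f(6,\mu)\le4k^2\eta$.

Suppose that this game has an equilibrium $m$. The cumulative flows $\int_0^t\rho_i^n\lambda_{ij}^n$ are nondecreasing in $t$ and bounded, since each edge is crossed at most once. By Helly's theorem, we may assume that they converge at every $t$ to nondecreasing functions $W_{ij}(t)$. After changing $m$ on a null subset of $[0,1)$, which does not affect $J_m$, we have $\rho^n\to m$ everywhere. In particular,
\[
m_3=\kappa+W_{23}-W_{34}\le3\kappa,\qquad W_{23}\le2\kappa,\qquad W_{34}\le3\kappa,\qquad m_4\ge\tfrac14 .
\]

Since $u_4=0$, the function $v=-u_3=p_{34}$ satisfies $0\le v(t)\le1-t$. By Lemma \ref{opt}(i), $v(t)+t$ is nondecreasing and right-continuous. A jump of $v$ is an atom of $\sigma_3$, so Lemma \ref{opt}(ii) gives
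\begin{equation}\label{jump}
v(t)>v(t-)\ \Longrightarrow\ m_3(t)=0 .
\end{equation}
The set $\Omega=\{t\in(0,1):v(t-)>0\}$ is open, and $v$ is locally bounded away from $0$ on it. Outside $\Omega$, $v$ vanishes except at countably many points. Since $H_{34}$ is integrable, $c_{34}^{1-\gamma}$ is locally integrable on $\Omega$, and so $m_3>0$ a.e.\ there. By Lemma \ref{opt}(iv), $v$ and $W_{34}$ are locally absolutely continuous on $\Omega$, with
\begin{equation}\label{ode}
\dot v=\frac{v^\gamma}{\gamma\,c_{34}^{\gamma-1}}-1,\qquad
\dot W_{34}=m_3\Big(\frac v{c_{34}}\Big)^{\gamma-1}.
\end{equation}

The first lemma shows that $v$ cannot stay small and positive for long, because this would send too much mass through node $3$.

\begin{Lemma}\label{key}
We have $\int_\Omega v^{\nu-1}\le\frac14$.
\end{Lemma}

\begin{proof}
Let $B=\{t\in\Omega:m_3>Av^\nu\}$. Since $c_{34}\le m_3^a$, $\alpha>1$ and $\nu\alpha=\gamma$, we have a.e.\ on $\Omega\setminus B$
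\[
\dot W_{34}\ge m_3^{1-\alpha}v^{\gamma-1}\ge A^{1-\alpha}v^{\nu-1}.
\]
Hence $\int_{\Omega\setminus B}v^{\nu-1}\le3\kappa A^{\alpha-1}$.

On $B$ we have $c_{34}\ge A^av^q4^{-b}=v^q$, so $\dot v\le1/\gamma-1=-1/q$ a.e. Let $(t_1,t_2)$ be a component of $\Omega$, and let $t_1<s<t<t_2$. On $[s,t]$, the function $m_3-Av^\nu$ is the sum of a nondecreasing and an absolutely continuous function. The same is then true of its positive part $F$. Therefore
\[
F(t)-F(s)\ge\int_s^t\dot F=\int_{B\cap(s,t)}\big(\dot m_3-A\nu v^{\nu-1}\dot v\big)
\ge-\big(W_{34}(t)-W_{34}(s)\big)+\frac Aa\int_{B\cap(s,t)}v^{\nu-1}.
\]
As $F=m_3-\min(m_3,Av^\nu)$, this gives
\[
\frac Aa\int_{B\cap(s,t)}v^{\nu-1}\le W_{23}(t)-W_{23}(s)+\min\big(m_3(s),Av(s)^\nu\big).
\]
If $v(t_1)=0$, the minimum tends to $0$ as $s\downarrow t_1$. Otherwise, either $t_1=0$ and $m_3(t_1)=\kappa$, or $m_3(t_1)=0$ by \eqref{jump}. We then bound the minimum by $m_3(s)\le m_3(t_1)+W_{23}(s)-W_{23}(t_1)$. In all cases,
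\[
\frac Aa\int_{B\cap(t_1,t_2)}v^{\nu-1}\le W_{23}(t_2)-W_{23}(t_1)+\kappa\,\mathbf 1_{\{t_1=0\}} .
\]
Summing over the components gives $\int_Bv^{\nu-1}\le3\kappa a/A$. We conclude with \eqref{kappa}.
\end{proof}

From here on, $z(t)=m_6(t)-\frac14-\zeta$, $Z=z(1)$ and $X=m_1(1)-\kappa/2$. The second lemma shows that a short and weak incentive to leave node $2$ drives at least half of the players out of node $1$.

\begin{Lemma}\label{open}
Let $0<d\le1$ and $\ell=\int_0^1\max(-f_2,0)$. If $f_2<0$ on $(1-d,1)$ and $\ell^{1-\nu}\le d$, then $X\le0$.
\end{Lemma}

\begin{proof}
\emph{Step 1: $v\le\ell$ on $(\frac12,1)$.} Otherwise, by right-continuity, the open set $\{t:v(t-)>\ell\}\subset\Omega$ has a component $(t_1,t_2)$ that meets $(\frac12,1)$. Since $v\le1$, Lemma \ref{key} shows that $\Omega$ has measure at most $\frac14$. So $t_1>0$, and $v(t_1-)\le\ell$ and $v(t_2-)\le\ell$.

Staying at node $2$ gives $u_2\ge-\ell$, hence $p_{23}\le\ell-v$. By Lemma \ref{opt}(iii), $W_{23}$ is constant on $(t_1,t_2)$. If $v(t_1)>\ell$, it is even constant on $[t_1,t_2)$, and $m_3(t_1)=0$ by \eqref{jump}. Then $m_3=0$ on $(t_1,t_2)$, which is impossible inside $\Omega$. Thus $v(t_1)\le\ell$.

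On $(t_1,t_2)$, the sum $m_3+m_4$ is constant and $m_3$ is continuous, positive and nonincreasing. Since $am_4\ge bm_3$ by \eqref{kappa}, $c_{34}=m_3^am_4^b$ is also continuous, positive and nonincreasing there. By \eqref{ode}, $v$ is $C^1$ there, and $\dot v$ stays positive once it is positive. It is positive somewhere, because $v(t_1)\le\ell<v$ on the interval. Hence $v(t_2-)>\ell$, a contradiction.

\medskip
\emph{Step 2: nodes $3$ and $2$ are empty on a set of times of positive measure.} By Step 1 and Lemma \ref{key}, $\Omega\cap(\frac12,1)$ has measure at most $\ell^{1-\nu}/4\le d/4$. So
\[
S=\{t\in(1-d/2,1):v(t)=0\}
\]
has positive measure. Almost everywhere on $S$ we have $\dot u_3=0$ and $H_{34}=0$. By Lemma \ref{opt}(i), the absolutely continuous part of $\sigma_3$ has density $-f_3=1$ there. By Lemma \ref{opt}(ii), $m_3=0$ a.e.\ on $S$.

Since $b>0$, it follows that $c_{23}=0$, and hence $u_2\ge u_3=0$, a.e.\ on $S$. After time $1-d$, all payoffs at nodes $2,3,4$ are nonpositive, so $u_2\le0$. Thus $u_2=\dot u_2=H_{23}=0$ a.e.\ on $S$. The density of $\sigma_2$ there is $-f_2>0$, and so $m_2=0$ a.e.\ on $S$.

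\medskip
\emph{Step 3: conclusion.} Now $c_{12}=0$ a.e.\ on $S$, so $u_1(t)\ge u_2(t)=0$ for some $t\in S$. A player who starts from node $1$ at time $t$ and uses $\lambda^n$ ends there with probability $\rho_1^n(1)/\rho_1^n(t)$, and then receives $-X$. All his other payoffs are nonpositive. Hence
\[
\rho_1^n(t)\big(u_1(t)-J_m(1,t,\lambda^n)\big)\ge X\rho_1^n(1).
\]
By Lemma \ref{opt}(ii), $X(X+\kappa/2)\le0$, and so $X\le0$.
\end{proof}

\begin{Theorem}[Non-existence]\label{nonexist}
Let $q>1$, $a>q$ and $b>0$. The six-node game \eqref{game} has no equilibrium in the sense of Definition \ref{def}. Its payoffs are polynomial and monotone: for $h=f$ and $h=g$,
\[
\sum_i\big(h(i,\mu)-h(i,\mu')\big)(\mu_i-\mu_i')\le0\qquad(\mu,\mu'\in\cP_6).
\]
\end{Theorem}

\begin{proof}
The quadratic form of the Jacobian matrix of $g$ is $-y_1^2+y_1y_6-y_6^2\le0$. For $f$, the two off-diagonal entries cancel, and the form is $\eta\big(k(k-1)\mu_2z^{k-2}-k^2\big)y_6^2\le0$. This proves monotonicity. Now suppose that $m$ is an equilibrium, and keep the notation above.

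\medskip
\emph{Step 1: the clock.} The function $z=W_{56}-\zeta$ is nondecreasing, with $z(0)=-\zeta$. Let $p=p_{56}$. We have $u_5\ge0$, $u_6(t)=X-Z+\int_t^1f_6$ and $X\le\kappa/2\le\frac1{24}$. Hence
\begin{equation}\label{p}
p\le X-Z+4k^2\eta\le\tfrac1{16}-Z\le1 .
\end{equation}
If $Z>\frac1{16}$, Lemma \ref{opt}(iii) would give $W_{56}=0$ and $Z=-\zeta$. So $Z\le\frac1{16}$, $m_5\ge\frac18$ and $8^{-a-b}\le c_{56}\le1$. By Lemma \ref{opt}(iv), $z$ and $p$ are absolutely continuous, and
\begin{equation}\label{clock}
\tfrac18(p^+)^{\gamma-1}\le\dot z\le L(p^+)^{\gamma-1}\le L,\qquad\dot p=H_{56}-f_6\le Lp^+ .
\end{equation}
As $p(1)=X-Z$, Gronwall's lemma gives
\begin{equation}\label{speed}
\dot z\ge\tfrac18\big(e^{-L}(X-Z)^+\big)^{\gamma-1}\quad\text{a.e.}
\end{equation}

\emph{Step 2: if $X\le0$, then $Z<0$.} If $X\le0\le Z$, then \eqref{p} and \eqref{clock} give $\zeta\le Z-z(0)\le L(4k^2\eta)^{\gamma-1}$. This contradicts \eqref{eta}.

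\medskip
\emph{Step 3: $Z\le0$, and $z<0$ on $[0,1)$.} Suppose that $Z>0$, and let $1-d$ be the last zero of $z$. Then $f_2<0$ on $(1-d,1)$. Since $z\le Ld$, we have $\ell\le\eta(Ld)^k\le d^k$, and so $\ell^{1-\nu}\le d$. Lemma \ref{open} gives $X\le0$, against Step 2. Hence $Z\le0$.

If $X\le0$, then $z\le Z<0$ by Step 2. If $X>0$, then $z$ is strictly increasing by \eqref{speed}. In both cases $z<0$ on $[0,1)$.

\medskip
\emph{Step 4: $X>x_0$.} By Step 3, $0<f_2\le\eta$ on $[0,1)$. So $\int_t^1f_2\le u_2(t)\le\eta$, while $u_3\le0$. For each $t<1$, Lemma \ref{opt}(iii) on $[0,t]$ gives $W_{23}(t)=0$. Thus $m_2\ge\kappa$ on $[0,1)$.

Staying at node $1$ gives $u_1\ge-X$, so $p_{12}\le\eta+X$. If $X<-\eta$, Lemma \ref{opt}(iii) would give $W_{12}=0$ and $X=\kappa/2$. Hence $X\ge-\eta$, so $m_1\ge\kappa/4$, and $c_{12}\ge(\kappa/4)^{a+b}$ on $[0,1)$. By Lemma \ref{opt}(iv),
\[
\kappa/2-X=W_{12}(1)\le\kappa\big((\eta+X)(4/\kappa)^{a+b}\big)^{\gamma-1}.
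\]
If $X\le x_0$, then by \eqref{x0} and \eqref{eta} the left side is at least $\kappa/4$ and the right side is less than $\kappa/4$. So $X>x_0$.

\medskip
Steps 3 and 4 give $X-Z>x_0$. By \eqref{speed} and \eqref{zeta}, $Z\ge-\zeta+\frac18(e^{-L}x_0)^{\gamma-1}>0$. This contradicts Step 3.
\end{proof}

Together, Theorems \ref{exist} and \ref{nonexist} show that all games with exponents $(q,a,b)$ have an equilibrium if and only if $a\le q$ or $b=0$.

\begin{Remark}
The payoffs in \eqref{game} are non-local, and their monotonicity is not strict. We do not know whether local or strictly monotone payoffs restore existence when $a>q$ and $b>0$. Nor do we know whether Theorem \ref{exist} remains true when $m^0$ has vanishing components.
\end{Remark}

\end{document}
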